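# The Biased LQR Cost is Unbounded or Benign, Unless the Plant Has a Single Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies gradient descent for the continuous-time linear quadratic regulator (LQR) when the gradient carries a constant bias of arbitrary size. The iteration then descends the LQR cost plus a linear function of the gain. For every plant with at least two independent inputs, we prove that this biased cost is either unbounded below or has no stationary points other than global minimizers. A linear matrix inequality in one scalar, independent of the state matrix and the state weight, decides between the two cases. We also determine exactly which biases preserve the $\mathcal K$-Polyak–Łojasiewicz condition, and we express the closed convex envelope of the LQR cost as a semidefinite program. Single-input plants behave differently: a coercive biased cost can have a spurious local minimum, and deciding whether the biased cost is bounded below is NP-hard.

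## 1 Introduction

Policy gradient methods are usually run with estimated gradients. Part of the estimation error may be systematic, for instance because of a miscalibrated oracle or a persistent attack. Averaging does not remove such an error. It moves the equilibria of the algorithm and may create new ones.

Input-to-state stability (ISS) describes the effect of small errors. Cui, Jiang and Sontag [2] proved that the LQR cost $\mathcal J$ satisfies a nonlinear Polyak–Łojasiewicz inequality, the $\mathcal K$-PL condition. Cui, Jiang, Sontag and Braatz [1] used it to establish small-disturbance ISS of
$$K(k+1)=K(k)-\eta(k)\big(\nabla\mathcal J(K(k))+W(k)\big).\tag{1}$$
Related inequalities are studied in [3, 4], and biased stochastic gradients in [5]. The ISS estimate places the iterates near the optimum when $W(k)$ is small. It does not say whether a constant $W(k)\equiv W$ produces one equilibrium or several, or what happens when $W$ is large.

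With a constant bias, (1) is exact gradient descent on
$$\mathcal J_W(K)=\mathcal J(K)+\langle W,K\rangle .$$
We therefore ask: *for which $W$ does the benign landscape of LQR survive?* The usual explanation of that landscape is a nonlinear change of variables that makes $\mathcal J$ convex [6, 7]. It does not settle the question, because it makes the linear term nonconvex. Regularized LQR problems in discrete time can indeed have several stationary points [8].

The answer depends on the number of inputs. If $\operatorname{rank}B\ge2$, then $\mathcal J_W$ is bounded below exactly when
$$\|R^{-1/2}(W-2tB^\top)\|\le2\sqrt t\quad\text{for some }t\ge0,\tag{2}$$
and in that case every stationary point is a global minimizer. The set (2) is unbounded and involves neither $A$ nor $Q$.

Since this describes all affine minorants of $\mathcal J$, it also yields the convex envelope of $\mathcal J$ in the original gain variable. Semidefinite relaxations with a similar block structure have been used as lower bounds in distributed control [9]. The one given here is the largest closed convex lower bound.

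The paper makes three contributions. First, for multi-input plants, we prove the alternative above and compute the convex envelope (Theorems 1 and 2). Second, we characterize the biases that preserve the $\mathcal K$-PL condition and derive an ISS estimate about the displaced equilibrium (Theorem 3 and Corollary 1). Third, for single-input plants, we show that the alternative fails and that boundedness is NP-hard to decide (Theorems 4 and 5). The classical hardness results for feedback design [10] rely on bounds or structure imposed on the controller, whereas here the gain ranges over all stabilizing state feedbacks.

Section 2 collects notation and auxiliary facts. Section 3 characterizes the admissible biases, and Section 4 gives the convex envelope. Section 5 returns to the iteration (1). Section 6 treats single-input plants, and Section 7 concludes.

## 2 Notations and Facts

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle K_1,K_2\rangle=\operatorname{Tr}(K_1K_2^\top)$. The conjugate transpose of $M$ is $M^*$, and $e_j$ is the $j$th unit vector. A function is *coercive* if its sublevel sets are compact.

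Consider $\dot x=Ax+Bu$ with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Throughout, $(A,B)$ is stabilizable, $B\neq0$, $Q\succ0$ and $R\succ0$. Let $A_K=A-BK$ and $\mathcal G=\{K: A_K\text{ is Hurwitz}\}$. For $K\in\mathcal G$, define $P_K,Y_K\succ0$ by
$$A_K^\top P_K+P_KA_K+Q+K^\top RK=0,\qquad A_KY_K+Y_KA_K^\top+I=0.\tag{3}$$
As in [1], the LQR cost is
$$\mathcal J(K)=\operatorname{Tr}(P_K)=\operatorname{Tr}\big((Q+K^\top RK)Y_K\big).$$
Any other positive definite initial covariance reduces to this case by a change of state coordinates.

**Lemma 1** ([11, Lemma 3.3]; [2, Eqs. (30), (31)]). *The function $\mathcal J$ is smooth and coercive on $\mathcal G$, and $\nabla\mathcal J(K)=2(RK-B^\top P_K)Y_K$. For $K,K'\in\mathcal G$ and $\Delta=K'-K$,*
$$\mathcal J(K')-\mathcal J(K)=\operatorname{Tr}(R\Delta Y_{K'}\Delta^\top)+\langle\nabla\mathcal J(K),\Delta Y_{K'}Y_K^{-1}\rangle.\tag{4}$$

**Lemma 2** (S-lemma [12]). *Let $q_1,q_2$ be real quadratic forms, with $q_2$ positive somewhere. If $q_1\ge0$ wherever $q_2\ge0$, then $q_1\ge tq_2$ everywhere for some $t\ge0$.*

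**Lemma 3.** *For $K\in\mathcal G$, it holds that $\operatorname{Tr}(Y_K^{-1})=2\operatorname{Tr}(BK-A)$.*

*Proof.* Multiply the second equation of (3) by $Y_K^{-1}$ and take the trace. ∎

The next lemma is a high-gain estimate of singular perturbation type; compare [13].

**Lemma 4.** *Let $u\in\mathbb R^m$ and $v\in\mathbb R^n$ satisfy $v^\top Bu=1$, and put $\Pi=I-Buv^\top$. Suppose that the restriction of $\Pi A_{K_0}$ to $\ker v^\top$ is Hurwitz for some $K_0$. Then $K_s=K_0+suv^\top\in\mathcal G$ for large $s$, and*
$$\mathcal J_W(K_s)=s\big(\tfrac12u^\top Ru\,\|v\|^2+u^\top Wv\big)+O(\sqrt s).$$

*Proof.* Write $x=Bu\,y+z$ with $y=v^\top x$ and $z=\Pi x$. The closed loop is
$$\dot y=-sy+v^\top A_{K_0}x,\qquad \dot z=\Pi A_{K_0}x .$$
Let $\mathcal V$ be $y^2$ plus a suitably scaled quadratic Lyapunov function of the Hurwitz restriction, evaluated at $z$. For some $C$ independent of $s$, and all large $s$,
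$$\dot{\mathcal V}\le-2sy^2-\|z\|^2+C(y^2+|y|\|z\|)\le-\tfrac12(y^2+\|z\|^2).$$
Hence $K_s\in\mathcal G$, and $\|x\|_{L^2}=O(1)$ for each initial state.

The kernel $se^{-st}$ has unit $L^1$ norm. Variation of constants in the equation for $y$ therefore shows that $K_sx(t)-se^{-st}uv^\top x(0)$ is bounded in $L^2$, uniformly in $s$. Since $\|se^{-st}\|_{L^2}^2=s/2$, summing the cost over $x(0)=e_1,\dots,e_n$ proves the claim. ∎

We also need the standard first step of averaging, with explicit constants.

**Lemma 5.** *Let $D=\operatorname{diag}(d_1I_2,\dots,d_qI_2)$ with distinct integers $d_j$. Let $M\in\mathbb C^{2q\times2q}$ satisfy $\|M\|_F\le\Lambda$, and let $M_0$ be its block-diagonal part. For $\Omega\ge2\Lambda$,*
$$i\Omega D+M=(I+T)(i\Omega D+M_0+E)(I+T)^{-1},$$
*where $\|T\|\le\Lambda/\Omega$ and $\|E\|\le4\Lambda^2/\Omega$.*

*Proof.* Set $T_{jj}=0$ and $T_{jk}=iM_{jk}/(\Omega(d_j-d_k))$ for $j\ne k$. Then $\|T\|\le\Lambda/\Omega\le1/2$ and $i\Omega(DT-TD)=M_0-M$. Consequently $E=(I+T)^{-1}(MT-TM_0)$. ∎

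## 3 Admissible Biases

We measure a bias by the following function, which depends only on $B$ and $R$.

**Definition 1.** For $W\in\mathbb R^{m\times n}$, let
$$\nu(W)=\max_{u^\top Ru=1}\big(\|Bu\|\,\|W^\top u\|-u^\top WBu\big).$$

The function $\nu$ is nonnegative, positively homogeneous and subadditive. Moreover,
$$\nu(W)\le\beta\|W\|_F,\qquad\beta=2\|B\|/\lambda_{\min}(R).\tag{5}$$
The inequality $\|\xi\|^2\le2\xi^\top Bu$ describes the ball with center $Bu$ and radius $\|Bu\|$. Therefore
$$\nu(W)=\max\{-u^\top W\xi:\ u^\top Ru=1,\ \|\xi\|^2\le2\xi^\top Bu\}.\tag{6}$$

**Lemma 6.** *For each $W$ there is $t\ge0$ such that*
$$\nu(W)\operatorname{Tr}(RZ)+\langle W,H\rangle\ge t\big(2\operatorname{Tr}(BH)-\operatorname{Tr}X\big)\quad\text{whenever}\quad\begin{bmatrix}Z&H\\H^\top&X\end{bmatrix}\succeq0.\tag{7}$$
*In addition, $\nu(W)\le1$ is equivalent to (2).*

*Proof.* By (6), homogeneity and Lemma 2, there is $t\ge0$ with
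$$\nu(W)u^\top Ru+u^\top W\xi\ge t(2\xi^\top Bu-\|\xi\|^2)\quad\text{for all }u,\xi.$$
This is (7) for matrices of rank one, and the general case follows by summation.

If $\nu(W)\le1$, it follows that $u^\top Ru+u^\top(W-2tB^\top)\xi+t\|\xi\|^2$ is a nonnegative form, which is what (2) states. Conversely, nonnegativity of this form and (6) give $\nu(W)\le1$. ∎

The next lemma compares $\mathcal J$ with its tangent planes by bounding the effect of the factor $Y_{K'}Y_K^{-1}$ in (4). For gain-scheduled problems in discrete time, a bound on an analogous covariance mismatch is taken as a hypothesis in [14].

**Lemma 7.** *For all $K,K'\in\mathcal G$, with $\Delta=K'-K$,*
$$\mathcal J(K')\ge\mathcal J(K)+\langle\nabla\mathcal J(K),\Delta\rangle+\big(1-\nu(-\nabla\mathcal J(K))\big)\operatorname{Tr}(R\Delta Y_{K'}\Delta^\top).\tag{8}$$

*Proof.* Put $Y'=Y_{K'}$, $X=Y_K^{-1}$, $X'=Y_{K'}^{-1}$ and $\Xi=X'-X$. Let $Z=\Delta Y'\Delta^\top$ and $H=\Delta Y'\Xi=\Delta-\Delta Y'X$. By (4),
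$$\mathcal J(K')-\mathcal J(K)-\langle\nabla\mathcal J(K),\Delta\rangle=\operatorname{Tr}(RZ)-\langle\nabla\mathcal J(K),H\rangle.\tag{9}$$

From (3),
$$A_KY'+Y'A_K^\top+I=B\Delta Y'+Y'\Delta^\top B^\top,\qquad XA_K+A_K^\top X=-X^2.$$
Multiplying the first equation by $X$ and taking the trace gives
$$2\operatorname{Tr}(B\Delta Y'X)=\operatorname{Tr}X-\operatorname{Tr}(XY'X).$$
Lemma 3 gives $2\operatorname{Tr}(B\Delta)=\operatorname{Tr}X'-\operatorname{Tr}X$. Subtracting,
$$2\operatorname{Tr}(BH)=\operatorname{Tr}(X'-2X+XY'X)=\operatorname{Tr}(\Xi Y'\Xi).\tag{10}$$

The block matrix with entries $Z$, $H$ and $\Xi Y'\Xi$ is positive semidefinite. By (7) and (10),
$$-\langle\nabla\mathcal J(K),H\rangle\ge-\nu(-\nabla\mathcal J(K))\operatorname{Tr}(RZ).$$
Substitution into (9) proves (8). ∎

**Remark 1.** Equation (10) is a Gaussian form of the relative Fisher information identity used to compare invariant measures of diffusions; see [15].

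The number of inputs enters only through the following lemma. It is a version of the classical fact that nonsquare systems generically have no zeros [16], in which only the output map varies.

**Lemma 8.** *Let $\operatorname{rank}B\ge2$. For almost every $v\in\mathbb R^n$, and every $u$ with $v^\top Bu=1$, a gain $K_0$ as in Lemma 4 exists.*

*Proof.* Suppose that no such $K_0$ exists. Then $(\Pi A|_{\ker v^\top},\Pi B)$ is not stabilizable. By the Hautus test, there are a complex row $w=w\Pi\ne0$ and a number $\lambda$ with $\operatorname{Re}\lambda\ge0$ such that $wB=0$ and $w(A-\lambda I)$ vanishes on $\ker v^\top$. The row $w(A-\lambda I)$ is nonzero because $(A,B)$ is stabilizable. After scaling $w$,
$$v^\top=w(A-\lambda I).$$
The real and imaginary parts $w_1,w_2$ of $w$ belong to $\mathcal N_1=\{w\in\mathbb R^{1\times n}:wB=0\}$, which has dimension at most $n-2$.

If $\lambda$ is real, then $v^\top=w_1(A-\lambda I)$ lies in a fixed polynomial image of $\mathcal N_1\times\mathbb R$.

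If $\lambda=a+ib$ with $b\ne0$, then $bw_1=w_2(A-aI)$ and
$$v^\top=b^{-1}w_2\big((A-aI)^2+b^2I\big).$$
The first equality shows that $w_2\in\mathcal N_2=\{w\in\mathcal N_1:wAB=0\}$. Since $w_1AB=v^\top B\ne0$, this is a proper subspace of $\mathcal N_1$. Thus $v^\top$ lies in a fixed polynomial image of $\mathcal N_2\times\mathbb R^2$, with $\dim\mathcal N_2\le n-3$.

In both cases the parameter space has dimension at most $n-1$, so its image has measure zero. ∎

We can now prove the first main result.

**Theorem 1.** *Let $\operatorname{rank}B\ge2$. Then $\mathcal J_W$ is bounded below on $\mathcal G$ if and only if $\nu(W)\le1$. In that case every stationary point of $\mathcal J_W$ is a global minimizer. If $\nu(W)<1$, then $\mathcal J_W$ is coercive and has exactly one stationary point, denoted by $K_W$.*

*Proof.* **Sufficiency.** Apply (7) with $Z=KY_KK^\top$, $H=K$ and $X=Y_K^{-1}$. Lemma 3 and $\operatorname{Tr}(RZ)\le\mathcal J(K)$ give
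$$\mathcal J_W(K)\ge(1-\nu(W))\mathcal J(K)+2t\operatorname{Tr}A.$$
Thus $\mathcal J_W$ is bounded below if $\nu(W)\le1$. If $\nu(W)<1$, it is coercive and attains its minimum.

At a stationary point $K$ we have $-\nabla\mathcal J(K)=W$, so (8) reads
$$\mathcal J_W(K')\ge\mathcal J_W(K)+(1-\nu(W))\operatorname{Tr}(R\Delta Y_{K'}\Delta^\top).$$
This proves global optimality, and uniqueness when $\nu(W)<1$.

**Necessity.** Suppose that $\nu(W)>1$, and let $(u,\xi)$ attain the maximum in (6). Then $\xi\neq0$, so $\xi^\top Bu>0$. The vector $v=\xi/(\xi^\top Bu)$ satisfies $v^\top Bu=1$ and
$$\tfrac12u^\top Ru\,\|v\|^2+u^\top Wv\le\frac{1-\nu(W)}{\xi^\top Bu}<0.$$
Move $v$ slightly so that Lemma 8 applies, and rescale $u$ to keep $v^\top Bu=1$. The left side remains negative, and Lemma 4 gives $\mathcal J_W(K_s)\to-\infty$. ∎

## 4 The Convex Envelope of the LQR Cost

The *closed convex envelope* of $\mathcal J$ is the supremum of all affine functions on $\mathbb R^{m\times n}$ that lie below $\mathcal J$ on $\mathcal G$. For any $K\in\mathbb R^{m\times n}$, let $\widehat{\mathcal J}(K)$ be the value, possibly $+\infty$, of the semidefinite program
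$$\begin{aligned}\min_{Y,L,Z,X}\quad&\operatorname{Tr}(QY)+\operatorname{Tr}(RZ)\\ \text{s.t.}\quad&AY+YA^\top-BL-L^\top B^\top+I=0,\\ &\operatorname{Tr}X=2\operatorname{Tr}(BK-A),\qquad\begin{bmatrix}Y&L^\top&I\\L&Z&K\\I&K^\top&X\end{bmatrix}\succeq0.\end{aligned}\tag{11}$$

**Theorem 2.** *Let $\operatorname{rank}B\ge2$.*

1. *The closed convex envelope of $\mathcal J$ is $\widehat{\mathcal J}$.*
2. *For $K\in\mathcal G$, $\widehat{\mathcal J}(K)=\mathcal J(K)$ if and only if $\nu(-\nabla\mathcal J(K))\le1$.*
3. *If $\nu(W)<1$, then $K_W$ is the unique minimizer of $\widehat{\mathcal J}+\langle W,\cdot\rangle$.*

*Proof.* The constraints are jointly convex in $(K,Y,L,Z,X)$, so $\widehat{\mathcal J}$ is convex. A bound on the objective bounds $Y$ and $Z$. It then bounds $K$, since
$$\|K\|_F^2\le\operatorname{Tr}Z\operatorname{Tr}X=2\operatorname{Tr}Z\operatorname{Tr}(BK-A),$$
and hence it bounds $X$ and $L$. Therefore finite values of (11) are attained and $\widehat{\mathcal J}$ is lower semicontinuous.

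For $K\in\mathcal G$, the point $(Y_K,KY_K,KY_KK^\top,Y_K^{-1})$ is feasible, so $\widehat{\mathcal J}\le\mathcal J$. A closed proper convex function is the supremum of its affine minorants. Thus $\widehat{\mathcal J}$ is at most the envelope.

For the reverse inequality, take any feasible point of (11). The identity block forces $Y\succ0$. The first constraint then shows that $K_0=LY^{-1}\in\mathcal G$ and $Y=Y_{K_0}$. Put $Z_1=Z-K_0YK_0^\top$. A Schur complement and Lemma 3 give
$$\begin{bmatrix}Z_1&K-K_0\\(K-K_0)^\top&X-Y^{-1}\end{bmatrix}\succeq0,\qquad\operatorname{Tr}(X-Y^{-1})=2\operatorname{Tr}\big(B(K-K_0)\big).$$
By (7), for every $W$,
$$\operatorname{Tr}(QY)+\operatorname{Tr}(RZ)+\langle W,K\rangle\ge\mathcal J_W(K_0)+(1-\nu(W))\operatorname{Tr}(RZ_1).\tag{12}$$
If $b-\langle W,\cdot\rangle$ lies below $\mathcal J$, then $\mathcal J_W\ge b$, and Theorem 1 gives $\nu(W)\le1$. By (12), this affine function also lies below $\widehat{\mathcal J}$. This proves item 1.

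If $\nu(-\nabla\mathcal J(K))\le1$, the tangent plane at $K$ is a minorant by (8), so $\widehat{\mathcal J}(K)=\mathcal J(K)$. Conversely, suppose that equality holds. The function $\widehat{\mathcal J}$ is finite near $K$, so it has a supporting plane there. This plane touches $\mathcal J$ from below and must be its tangent plane. Theorem 1 then gives item 2.

Finally, let $\nu(W)<1$. By (12) and $\widehat{\mathcal J}\le\mathcal J$, the minimum in item 3 equals $\mathcal J_W(K_W)$. Attaining it requires $K_0=K_W$ and $Z_1=0$, and $Z_1=0$ forces $K=K_0$. ∎

## 5 Robustness Analysis of Biased Gradient Descent

The robustness theory of [1] applies to the following class of functions.

**Definition 2** ([1]). A continuously differentiable function $f$ on $\mathcal G$ is a *proper objective function* if:

1. it is coercive and has a unique minimizer;
2. its gradient is Lipschitz on each sublevel set;
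3. $\|\nabla f\|_F\ge\alpha(f-\min f)$ for some continuous, strictly increasing $\alpha$ with $\alpha(0)=0$ (the $\mathcal K$-PL condition).

When $\nu(W)<1$, put $V=\mathcal J_W-\mathcal J_W(K_W)$, $c=\lambda_{\min}(R)\lambda_{\min}(Y_{K_W})$, and
$$\psi(r)=\frac{r^2}{4c\,(1-\nu(W)-\beta r)},\qquad0\le r<d:=\frac{1-\nu(W)}{\beta}.$$

**Theorem 3.** *Let $\operatorname{rank}B\ge2$. Then $\mathcal J_W$ is a proper objective function if and only if $\nu(W)<1$. In that case one may take $\alpha=\psi^{-1}$.*

*Proof.* **Sufficiency.** Theorem 1 gives item 1 of the definition, and item 2 follows from smoothness and compactness. Suppose that $r=\|\nabla\mathcal J_W(K)\|_F<d$. By subadditivity and (5), $\nu(-\nabla\mathcal J(K))\le\nu(W)+\beta r$. Taking $K'=K_W$ in (8),
$$V(K)\le r\|\Delta\|_F-c\,(1-\nu(W)-\beta r)\|\Delta\|_F^2\le\psi(r).$$
Hence $r\ge\psi^{-1}(V(K))$. This also holds when $r\ge d$, because $\psi^{-1}<d$.

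**Necessity.** Let $\varepsilon=\alpha(1)$. Given $K\in\mathcal G$, let $\bar K$ minimize $\mathcal J_W+\varepsilon\|\cdot-K\|_F$. Then $\|\nabla\mathcal J_W(\bar K)\|_F\le\varepsilon$, so $\bar K$ lies in the compact set where $\mathcal J_W\le\min\mathcal J_W+1$. Consequently
$$\mathcal J_W(K)\ge\mathcal J_W(\bar K)+\varepsilon\|K-\bar K\|_F\ge\varepsilon\|K\|_F-C,$$
with $C$ independent of $K$. Thus $\mathcal J_{(1+\delta)W}$ is bounded below for some $\delta>0$, and Theorem 1 gives $(1+\delta)\nu(W)\le1$. ∎

The descent argument of [1] now yields an ISS estimate about $K_W$. Only the deviation of the perturbation from $W$ has to be small.

**Corollary 1.** *Let $\operatorname{rank}B\ge2$, $\nu(W)<1$ and $h>0$. For every sufficiently small constant step size $\eta$, there is $\rho\in(0,1)$ with the following property. If $V(K(0))\le h$ and $\omega:=\sup_k\|W(k)-W\|_F\le\psi^{-1}(h)$, then the iterates of (1) remain in $\mathcal G$ and*
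$$V(K(k))\le\rho^kV(K(0))+\psi(\omega).$$

*Proof.* Choose a closed neighborhood of $\{V\le h\}$, of fixed radius, inside $\mathcal G$. Let $L_h$ bound the Hessian on it. Take $\eta\le\min\{1/L_h,1/(4c)\}$ so small that every step from $\{V\le h\}$ is shorter than that radius. With $\alpha=\psi^{-1}$, Taylor's theorem gives
$$V(K(k+1))\le V(K(k))-\tfrac\eta2\|\nabla V(K(k))\|_F^2+\tfrac\eta2\omega^2\le\varphi(V(K(k))),$$
where $\varphi(s)=s-\frac\eta2(\alpha(s)^2-\omega^2)$.

The function $\alpha^2$ is the inverse of $x\mapsto\psi(\sqrt x)$, whose derivative is continuous and at least $1/(4c)$. Hence $1/2\le\varphi'\le\rho$ on $[0,h]$, for some $\rho<1$ independent of $\omega$. Since $\varphi$ fixes $\psi(\omega)\le h$,
$$V(K(k+1))-\psi(\omega)\le\rho\max\{V(K(k))-\psi(\omega),0\}.$$
Induction completes the proof. ∎

**Remark 2.** If $\nu(W)\ge1$, an arbitrarily small change of the bias makes the cost unbounded below. For any compact subset of $\mathcal G$, there are then initial gains from which no descent iteration ever enters that subset.

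**Example 1.** Let $A=0$ and $B=Q=R=I_2$, for which $\mathcal G$ is not convex [3]. Let $\Theta$ be the rotation by $\pi/2$ and $W=aI+b\Theta$. Then $\nu(W)=\sqrt{a^2+b^2}-a$, which is less than one exactly when $b^2<1+2a$. In that case, substitution into the gradient formula gives
$$K_W=\frac{I-b\Theta}{\sqrt{1+2a-b^2}}.$$
By Theorem 1 there is no other equilibrium, however large the bias is.

## 6 Single-Input Plants

The sufficiency part of Theorem 1 does not use the rank of $B$. With one input, however, $\mathcal J_W$ can be bounded below although $\nu(W)>1$. This section shows that these additional biases are not benign in general.

### 6.1 Frequency multiplexing

Both constructions drive oscillators of well-separated frequencies by one real input. Let $F\in\mathbb C^{2\times2}$ and consider
$$\dot z_j=(ij\Omega I+F)z_j+2e_1u,\qquad z_j\in\mathbb C^2,\quad j=1,\dots,N.\tag{13}$$
This is a real plant with the $4N$ states $(\operatorname{Re}z,\operatorname{Im}z)$. Each real gain has a unique representation $u=-\operatorname{Re}\sum_j\kappa_jz_j$ with $\kappa_j\in\mathbb C^{1\times2}$.

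In the unitary coordinates $(z,\bar z)/\sqrt2$, the closed-loop matrix is $i\Omega D+M$. Here $D$ has the blocks $\pm jI_2$, and
$$M=\operatorname{diag}(F,\dots,F,\bar F,\dots,\bar F)-\begin{bmatrix}e_1\\ \vdots\\e_1\end{bmatrix}\begin{bmatrix}\kappa_1&\cdots&\kappa_N&\bar\kappa_1&\cdots&\bar\kappa_N\end{bmatrix}.\tag{14}$$
The diagonal blocks of $M$ are the matrices $F-e_1\kappa_j$ and their conjugates. By Lemma 5, these blocks decouple as $\Omega\to\infty$.

### 6.2 A spurious local minimum

**Theorem 4.** *There are a stabilizable plant with $n=4$ and $m=1$, weights $Q,R\succ0$, and a bias $W$, such that $\mathcal J_W$ is coercive and has a local minimizer that is not global.*

*Proof.* **Step 1: a complex problem with a strict minimum.** Let
$$F=\frac12\begin{bmatrix}1+i&-2-i\\2&-3\end{bmatrix},\qquad q=\begin{bmatrix}-1\\2\end{bmatrix},\qquad Q_\varepsilon=\tfrac12qq^\top+\varepsilon I.$$
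For $\kappa\in\mathbb C^{1\times2}$ with $F-e_1\kappa$ Hurwitz, let $Y\succ0$ solve
$$(F-e_1\kappa)Y+Y(F-e_1\kappa)^*+I=0,\tag{15}$$
and put
$$\phi_{\gamma,\varepsilon}(\kappa)=\operatorname{Tr}(Q_\varepsilon Y)+\kappa Y\kappa^*-\gamma\operatorname{Im}(\kappa e_1).$$
Let $X=Y^{-1}$. As in Lemma 3, $\operatorname{Tr}X=2\operatorname{Re}(\kappa e_1)+2$. Expanding the squares therefore gives
$$\phi_{1,0}(\kappa)=1+g_1Yg_1^*+\tfrac12g_2Yg_2^*,\qquad g_1=\kappa-\tfrac{1+i}2e_1^\top X,\quad g_2=q^\top-e_2^\top X.$$

At $\kappa^0=\frac{1+i}2[\,1\ \ {-1}\,]$ we have
$$F-e_1\kappa^0=\begin{bmatrix}0&-1/2\\1&-3/2\end{bmatrix},\qquad Y=\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad X=\begin{bmatrix}1&-1\\-1&2\end{bmatrix},$$
so $g_1=g_2=0$. Conversely, $g_2=0$ determines every entry of $X$ except $X_{11}$. The $(2,2)$ entry of (15) then reads $(2-3X_{11})/(2X_{11}-1)=-1$, so $X_{11}=1$. Then $g_1=0$ gives $\kappa=\kappa^0$. Thus $\kappa^0$ is the unique minimizer of $\phi_{1,0}$.

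**Step 2: increasing the bias.** Fix a closed ball $\mathcal B$ of stabilizing gains centered at $\kappa^0$. By continuity, there are $\gamma>1$ and $\varepsilon>0$ such that $\phi=\phi_{\gamma,\varepsilon}$ satisfies $\phi(\kappa^0)<\min_{\partial\mathcal B}\phi$.

For $s>0$, choose $\kappa$ so that
$$F-e_1\kappa=\begin{bmatrix}-(1+i)s&-3/(2s)\\1&-3/2\end{bmatrix}.$$
Then $Y=\operatorname{diag}(1/(2s),1/3)$ solves (15), so this gain is stabilizing. As $s\to\infty$, we have $\kappa=(1+i)se_1^\top+O(1)$ and $\phi(\kappa)=(1-\gamma)s+O(1)$. Hence some stabilizing $\kappa^1$ satisfies
$$\phi(\kappa^1)<\min_{\mathcal B}\phi<\min_{\partial\mathcal B}\phi.\tag{16}$$

**Step 3: the real plant.** Take (13) with $N=1$ and running cost $z^*Q_\varepsilon z+2u^2$. Let $a_2(K)$ be the coefficient of $\lambda^2$ in $\det(\lambda I-A_K)$. Since there is one input, $a_2$ is affine in $K$. Define $W$ by
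$$\langle W,K\rangle=\gamma\big(a_2(K)-a_2(0)\big)/\Omega.$$
Hurwitz polynomials have positive coefficients, so $\langle W,\cdot\rangle$ is bounded below on $\mathcal G$. Thus $\mathcal J_W$ is coercive for every $\Omega$.

Now let $\Omega\to\infty$. All estimates below are uniform on $\mathcal B\cup\{\kappa^1\}$. The matrices $D$ and $M_0$ commute, so $\|e^{(i\Omega D+M_0)t}\|=\|e^{M_0t}\|$ decays exponentially, independently of $\Omega$. By Lemma 5 and Gronwall's inequality, $i\Omega D+M$ is Hurwitz for large $\Omega$, and
$$e^{(i\Omega D+M)t}-e^{(i\Omega D+M_0)t}\to0\quad\text{in }L^2(0,\infty).$$
In the unitary coordinates, therefore, $Y_K\to\operatorname{diag}(Y,\bar Y)$. This gives
$$\mathcal J(K)\to2\operatorname{Tr}(Q_\varepsilon Y)+2\kappa Y\kappa^*.$$
Furthermore,
$$a_2(K)=\tfrac12\big((\operatorname{Tr}A_K)^2-\operatorname{Tr}(A_K^2)\big)=2\Omega^2+2\Omega\operatorname{Im}(\operatorname{Tr}F-\kappa e_1)+O(1).$$
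It follows that $\mathcal J_W\to2\phi$. For large $\Omega$, (16) holds with $\mathcal J_W$ in place of $\phi$. A minimizer of $\mathcal J_W$ over $\mathcal B$ is then interior to $\mathcal B$ and is not global. ∎

For this plant, (1) has at least two equilibria under the same constant perturbation, and $\mathcal J_W$ satisfies no $\mathcal K$-PL condition.

### 6.3 Hardness of deciding boundedness

**Theorem 5.** *Let $B=e_1$, $Q=I$, $R=1$ and $W=-e_1^\top$. Given a rational matrix $A$ with $(A,B)$ controllable, it is NP-hard to distinguish the case where $\mathcal J_W$ is unbounded below from the case where it is coercive.*

*Proof.* We reduce from the NP-complete problem Partition [17]. Given positive integers $p_1,\dots,p_N$, it asks whether $p^\top\sigma=0$ for some $\sigma\in\{\pm1\}^N$. Encoding this by an ellipsoid and the constraints $|\sigma_j|\ge1$ follows [18]. Put
$$\tau=\frac1{8N\sum_jp_j},\qquad\Lambda=10N,\qquad\Omega=\frac{50\Lambda^5}{\tau^2}.$$
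By bisection, find a rational $r_0>0$ with $N(1+\tau)<r_0^2\le N(1+2\tau)$.

**Step 1: the plant.** Let $(\hat A,\hat b)$ be the real form of (13) with
$$F=\begin{bmatrix}-1&1\\1&0\end{bmatrix}.$$
It is controllable, because $(F,e_1)$ is controllable and the matrices $F\pm ij\Omega I$ have disjoint spectra.

Parametrize its gains by $(\sigma,y)\in\mathbb R^N\times\mathbb R^{3N}$, and then by $\theta\in\mathbb R^{4N}$, through
$$\kappa_j=i\sigma_j[\,2\ \ 1\,]+[\,y_{j1}\ \ \ y_{j2}+iy_{j3}\,],\qquad\theta=\big(r_0^{-1}(I+pp^\top)\sigma,\ \Omega y\big).$$
The real gain equals $\theta^\top S$ for an invertible rational matrix $S$. Define
$$A_0=S\hat AS^{-1},\qquad b_0=S\hat b,\qquad A=\begin{bmatrix}0&0\\b_0&A_0\end{bmatrix}.$$
The pair $(A,e_1)$ is controllable and is computable in polynomial time. The matrix $A_0-b_0\theta^\top$ is similar to $i\Omega D+M$, with $M$ as in (14).

**Step 2: the spectrum for $\|\theta\|\le1$.** Here $\|\sigma\|^2\le5N/4$ and $\|y\|\le1/\Omega$, so (14) gives $\|M\|_F\le\sqrt{6N}+7N\le\Lambda$. Let $H$ be $i\Omega D+M_0$ evaluated at $y=0$. By Lemma 5, $A_0-b_0\theta^\top$ is similar to $H+E$ with $\|E\|\le5\Lambda^2/\Omega$.

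Let $\delta=\tau/(2\Lambda)$. At distance at least $\delta$ from the spectrum of $H$, the Schur forms of its $2\times2$ blocks give
$$\|(\lambda I-H)^{-1}\|\,\|E\|\le(\delta^{-1}+\Lambda\delta^{-2})\,5\Lambda^2/\Omega\le4/5.$$
Thus the eigenvalues of $H+sE$, for $0\le s\le1$, stay in $4N$ discs of radius $\delta$. By continuity, each moves by at most $8N\delta=2\tau/5$.

For $y=0$, the characteristic polynomial of $F-e_1\kappa_j$ is
$$(\lambda+i\sigma_j)^2+(\lambda+i\sigma_j)+\sigma_j^2-1.$$
Its roots have real parts at most $-\tau$ if $\sigma_j^2\ge1+\tau$. One root has real part at least $\tau/2$ if $\sigma_j^2\le1-\tau$. We conclude:

- (a) If $\sigma_j^2\ge1+\tau$ for all $j$, then $A_0-b_0\theta^\top$ is Hurwitz.
- (b) If $\sigma_j^2\le1-\tau$ for some $j$, then $A_0-b_0\theta^\top$ has an eigenvalue with positive real part.

**Step 3: a partition exists.** Let $\sigma$ be $\sqrt{1+\tau}$ times the sign vector of the partition, and let $y=0$. Then $\|\theta\|<1$ and (a) applies. For $v=(1,\theta)$ and $u=1$, the restriction of $\Pi A$ to $\ker v^\top$ is represented by $A_0-b_0\theta^\top$. Lemma 4 gives
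$$\mathcal J_W(sv^\top)=\tfrac s2(\|\theta\|^2-1)+O(\sqrt s)\to-\infty.$$

**Step 4: no partition exists.** We first show that (b) applies whenever $\|\theta\|\le1$. Such a $\theta$ satisfies
$$\|\sigma\|^2+2(p^\top\sigma)^2\le N(1+2\tau).$$
If all $\sigma_j^2>1-\tau$, then $2(p^\top\sigma)^2\le3N\tau$ and $|\sigma_j-\operatorname{sgn}\sigma_j|\le|\sigma_j^2-1|\le3N\tau$. Hence
$$|p^\top\operatorname{sgn}\sigma|\le\sqrt{3/16}+3/8<1.$$
The left side is an integer, so this would give a partition.

Suppose now that $\mathcal J_W\le C$ along a sequence of stabilizing gains $K=[\,k_1\ \ k_2\,]$, with $k_1$ scalar and $\|K\|\to\infty$. By Lemma 3, $k_1>\operatorname{Tr}A$ and
$$\|K\|^2\le KY_KK^\top\operatorname{Tr}(Y_K^{-1})\le2(k_1+C)(k_1-\operatorname{Tr}A).$$
Therefore $k_1\to\infty$ and, along a subsequence, $k_2/k_1\to\theta^\top$ with $\|\theta\|\le1$. The polynomials
$$\frac{\det(\lambda I-A_K)}{k_1}=\frac{\lambda\det(\lambda I-A_0)}{k_1}+\det\Big(\lambda I-A_0+\frac{b_0k_2}{k_1}\Big)$$
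converge locally uniformly to $\det(\lambda I-A_0+b_0\theta^\top)$. They have no zeros in the open right half-plane, while the limit has one by (b). This contradicts Hurwitz's theorem.

The sublevel sets of $\mathcal J_W$ are thus bounded. Then $\mathcal J$ is bounded on each of them, so they are compact by Lemma 1. ∎

## 7 Conclusions

For plants with at least two independent inputs, one number, $\nu(W)$, governs the effect of a constant bias on the LQR landscape. Below one, the biased cost has a unique stationary point and retains the $\mathcal K$-PL condition. At one, any stationary point is still globally optimal. Above one, the cost is unbounded below. The same analysis identifies the closed convex envelope of the LQR cost with the semidefinite program (11). With a single input, spurious minima occur and boundedness is NP-hard to decide.

We have not determined whether fewer than four states suffice in Theorem 4. The discrete-time problem also remains to be studied, since Lemma 3 is specific to continuous time.
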